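\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\vbos}{\textsc{VBOS}}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\Hist}{\mathcal H}

\title{Regret of Variational Thompson Sampling via a Single Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{menet2026a} bound the Bayesian regret of an arbitrary policy in a Gaussian bandit by an information-gain term plus the policy's Bregman divergence from Variational Bayesian Optimistic Sampling (\vbos{}). Their proof, like the earlier analyses of \vbos{}, passes through exact Thompson sampling and bounds each reward conditioned on being the largest. We give a proof without this detour. At the \vbos{} policy, all partial derivatives of the objective share one value. Using that value as a threshold for the rewards, the inequality $1+u\le e^u$ bounds the expected maximum in two lines, and the same equality of derivatives produces the Bregman term. The usual summation over rounds then gives the full theorem with its original constant, including singular kernels and heteroscedastic noise.
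\end{abstract}

\section{Introduction}

A learner who is unsure which action is best must spend some of its trials finding out. Thompson sampling \citep{thompson1933} does so by playing each action with its posterior probability of maximality (PoM). Because this probability is hard to compute, \citet{odonoghue2021} proposed Variational Bayesian Optimistic Sampling (\vbos{}), which plays the maximizer of an explicit objective instead.

On very large domains the objective can only be maximized approximately, for example by fine-tuning a language model. The main theorem of \citet{menet2026a} quantifies the cost: after $T$ rounds, the regret is at most $\sqrt{C_{\sigma_n}HT\gamma^T}$ plus the accumulated Bregman divergence from the exact maximizer. Its proof has three parts. The first shows that \vbos{} is optimistic, by conditioning on the best arm and comparing with PoM. The second identifies the Bregman divergence with a gap in the objective, using the first-order condition at the maximizer. The third sums the exploration bonuses over time.

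We observe that the first-order condition, which the second part needs anyway, also does the work of the first. This note makes two contributions:
\begin{enumerate}
    \item We derive optimism of \vbos{} from its first-order condition and $1+u\le e^u$. The argument never identifies a best arm, conditions on an event, or optimizes a free parameter (Proposition~\ref{prop:round}).
    \item We obtain a self-contained proof of Theorem~1 of \citet{menet2026a} at full strength. All of it is in Appendix~\ref{sec:formal}.
\end{enumerate}

\section{Preliminaries}

Let $X$ be a finite set of arms. We assume $|X|\ge2$, since one arm incurs no regret. The reward vector is $R\sim\mathcal N(\mu,K)$, where $K$ may be singular, and $R^*:=\max_x R_x$. In round $t$, the learner computes a distribution $\pi^t$ from the history $\Hist^t$ of earlier rounds, draws $x^t\sim\pi^t$ using fresh randomness, and sees $Y_t=R_{x^t}+\sigma_n(x^t)\,\epsilon_t$. The $\epsilon_t$ are standard normal and independent of each other and of $R$. The noise levels $\sigma_n(x)$ are positive, and $\sigma_n:=\max_x\sigma_n(x)$.

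\subsection{Posterior, Entropy, and Information Gain}\label{sec:posterior}

We use the standard facts of Gaussian conditioning. Given $\Hist^t$, the vector $R$ is Gaussian, with means $\mu^t_x$ and standard deviations $\sigma^t_x\le\sqrt{K_{x,x}}$. The learner's sampling probabilities cancel in Bayes' rule, so the posterior is the same as if the locations had been fixed in advance. In particular, $\sigma^t$ is a function of $x^1,\dots,x^{t-1}$ alone. Define
\begin{equation*}
    H:=\frac1T\sum_{t=1}^T\E\big[-\ln\pi^t_{x^t}\big],\qquad
    \gamma^T:=\max_{L\in X^T}I(Y_L;R),\qquad
    C_{\sigma_n}:=\frac{4}{\ln(1+\sigma_n^{-2})},
\end{equation*}
where $Y_L$ collects the noisy observations at a fixed list $L$ of locations. Thus $H\le\ln|X|$ is the expected entropy of the policy, averaged over rounds, and $\gamma^T$ is the maximum information gain.

\subsection{Variational Bayesian Optimistic Sampling}

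For means $\mu_x$ and standard deviations $\sigma_x$, the \vbos{} policy $\tilde\pi$ is a maximizer over the probability simplex of the continuous function
\begin{equation*}
    \V(p):=\langle\mu,p\rangle-f(p),\qquad f(p):=-\sum\nolimits_x p_x\sigma_x\sqrt{-2\ln p_x},
\end{equation*}
where terms with $p_x=0$ vanish. We write $\tilde\pi^t$ for the \vbos{} policy of $(\mu^t,\sigma^t)$. When every $\sigma_x$ is positive, the distance of a policy $\pi$ from $\tilde\pi$ is measured by the Bregman divergence
\begin{equation}\label{eq:bregman}
    D_\sigma(\pi,\tilde\pi):=f(\pi)-f(\tilde\pi)-\langle\nabla f(\tilde\pi),\pi-\tilde\pi\rangle .
\end{equation}
We will prove that it equals $\V(\tilde\pi)-\V(\pi)$. When some $\sigma_x$ is zero, we take this gap as the definition of $D_\sigma(\pi,\tilde\pi)$.\footnote{This case arises only if some $K_{x,x}=0$. \citet{menet2026a} use strict convexity of $f$, and hence positive $\sigma$, to identify the divergence with the gap. Formula~(\ref{eq:bregman}) cannot be kept in general: for $K=0$ it vanishes, yet always playing an inferior arm has linear regret.}

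\section{Theory}

What does the optimality of $\tilde\pi$ tell us about the rewards themselves? It is enough to bound their expected maximum, whatever their correlation. Proofs are given in Appendix~\ref{sec:proofs}.

\begin{prop}\label{prop:round}
    Let $R_x\sim\mathcal N(\mu_x,\sigma_x^2)$ for $x\in X$, with arbitrary dependence. Then every distribution $\pi$ on $X$ satisfies
    \begin{equation*}
        \E[R^*]\le\V(\tilde\pi)=\V(\pi)+D_\sigma(\pi,\tilde\pi).
    \end{equation*}
\end{prop}

The statement is known: it follows from Corollary~2 and Proposition~2 of \citet{menet2026a}, and the inequality is due to \citet{odonoghue2021}. Our contribution is its proof. Applying it to the posterior of each round yields the main theorem.

\begin{thm}[\citealp{menet2026a}]\label{thm:main}
    Suppose $K_{x,x}\le1$ for all $x\in X$. For any history-dependent policies $\pi^1,\dots,\pi^T$,
    \begin{equation*}
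        \E\sum_{t=1}^T\big(R^*-R_{x^t}\big)\le\sqrt{C_{\sigma_n}HT\gamma^T}+\E\sum_{t=1}^T D_{\sigma^t}(\pi^t,\tilde\pi^t).
    \end{equation*}
\end{thm}

\subsection{Insights: The Multiplier Is a Threshold}

For any threshold $\kappa\in\mathbb R$ and any temperatures $\tau_x>0$, the inequality $1+u\le e^u$ gives, for every realization of $R$,
\begin{equation}\label{eq:majorant}
    R^*\le\kappa+\sum\nolimits_x\tau_x\exp\Big(\frac{R_x-\kappa}{\tau_x}-1\Big).
\end{equation}
Each summand involves one arm, so its expectation is explicit. There is no need to search for good parameters, because $\tilde\pi$ supplies them. Take $\kappa$ to be the common value of the partial derivatives of $\V$ at $\tilde\pi$, and take $\tau_x=\sigma_x/\sqrt{-2\ln\tilde\pi_x}$. Then the exponential of arm $x$ has mean $\tilde\pi_x$, and the right-hand side has mean exactly $\V(\tilde\pi)$.

\section{Related Work}

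\citet{menet2026a}, following \citet{tarbouriech2023}, prove optimism through three lemmas and two corollaries. These establish a Donsker--Varadhan inequality, compute the Kullback--Leibler divergence of a conditioned measure, invert a Cram\'er rate function, specialize to Gaussians, and average over the best arm. In our proof, Equations~(\ref{eq:pointwise}) and~(\ref{eq:optimism}) replace all five statements.

The shortest earlier route that we know uses Lemmas~1 and~2 of \citet{odonoghue2021}, which for Gaussians need only Jensen's inequality. Select a best arm, breaking ties, and let $p$ be its law. For $p_x>0$ and $\lambda>0$, the standardized reward $Z_x$ satisfies $\exp(\lambda\,\E[Z_x\mid x\text{ is best}])\le e^{\lambda^2/2}/p_x$. Optimizing $\lambda$ for each arm and averaging gives $\E[R^*]\le\V(p)\le\V(\tilde\pi)$. Related bounds for general selection rules appear in \citet{russo2015} and \citet{jiao2017}. This route still requires the first-order condition afterwards, to obtain the Bregman term. Ours starts from that condition and has no use for $p$. Table~\ref{tab:ingredients} compares the three proofs.

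\begin{table}[ht]
    \centering
    \caption{Ingredients of complete proofs of Theorem~\ref{thm:main}.}
    \label{tab:ingredients}
    \smallskip
    \begin{tabular}{r|c|c|c}
        & Original & Jensen route & This note\\ \hline
        Donsker--Varadhan inequality and rate functions & yes & no & no\\
        The best arm and its law (PoM) & yes & yes & no\\
        A bound on rewards conditioned on an event & yes & yes & no\\
        Optimization over a free exponent & yes & yes & no\\
        $1+u\le e^u$, summed over arms & no & no & yes\\
        First-order condition at $\tilde\pi$ & yes & yes & yes\\
        Gaussian moment generating function & yes & yes & yes\\
        Cauchy--Schwarz and information gain & yes & yes & yes
    \end{tabular}
\end{table}

Bounding a maximum by a threshold plus the sum of the excesses over it is a classical device \citep{lai1976, meilijson1979}. \citet{russo2014} apply it to Thompson sampling with upper confidence bounds as thresholds. The threshold we use is the normalizer in the near-closed form of $\tilde\pi$ found by \citet{menet2025}. Closest to our argument, the expectation of the right-hand side of Equation~(\ref{eq:majorant}) is the Gaussian bandit case of the dual objective in \citet[Section~4]{odonoghue2021}; see also \citet[Appendix~E.1]{tarbouriech2023}. Those works use the dual to compute and characterize the policy, and prove optimism separately through PoM. To our knowledge, it has not been read as the mean of a pointwise bound on $R^*$ in order to prove optimism.

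Finally, the summation over rounds is not ours. It combines the Cauchy--Schwarz inequality with the variance bound of \citet{srinivas2010}, as in \citet{menet2026a}. More recent analyses treat KL-regularized Thompson sampling \citep{menet2026b} and Gaussian process Thompson sampling \citep{takeno2026}. They concern these particular samplers, whereas Theorem~\ref{thm:main} covers every policy.

\section{Conclusion}

The regret bound for approximate \vbos{} can be proved without reference to exact Thompson sampling. One first-order condition yields both the optimism of the maximizer and the price of deviating from it.

\subsection{Limitations and Future Work}

The simplification concerns the one-round inequality. The bound and the summation over rounds are unchanged. Our argument certifies optimism of $\tilde\pi$ only, so it does not recover the intermediate inequality $\E[R^*]\le\V(\mathrm{PoM})$, which Theorem~\ref{thm:main} does not need. A natural next step is the reinforcement learning setting of \citet{tarbouriech2023}, where there is one multiplier per state.

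\appendix
\section*{Appendix}
\section{Proofs}\label{sec:proofs}

\subsection{Proof Sketches}

\paragraph{Proposition 1} The partial derivatives of $\V$ at $\tilde\pi$ have a common value $\kappa$. We bound each $R_x-\kappa$ by an exponential and add up the means. Since the gradient is a constant vector, the linear term in the Bregman divergence of $-\V$ vanishes on the simplex.

\paragraph{Theorem 1} By Proposition~\ref{prop:round}, the expected regret of a round is at most the divergence plus the expected exploration bonus of the arm played. Cauchy--Schwarz splits the summed bonuses into entropies and posterior variances, and the information gain controls the variances.

\subsection{Formal Proofs}\label{sec:formal}
\setcounter{prop}{0}
\setcounter{thm}{0}

\begin{prop}
    Let $R_x\sim\mathcal N(\mu_x,\sigma_x^2)$ for $x\in X$, with arbitrary dependence. Then every distribution $\pi$ on $X$ satisfies $\E[R^*]\le\V(\tilde\pi)=\V(\pi)+D_\sigma(\pi,\tilde\pi)$.
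\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
    Write $R_x=\mu_x+\sigma_xZ_x$ with each $Z_x$ standard normal, and suppose first that all $\sigma_x>0$. No coordinate of $\tilde\pi$ is zero: moving mass $\varepsilon$ to an unused arm $x$ from a used one would gain $\varepsilon\sigma_x\sqrt{-2\ln\varepsilon}$ and lose at most $O(\varepsilon)$. Hence $s_x:=\sqrt{-2\ln\tilde\pi_x}$ lies in $(0,\infty)$, and the partial derivatives of $\V$ at $\tilde\pi$ have a common value $\kappa$:
    \begin{equation}\label{eq:foc}
        \mu_x+\sigma_x\,(s_x-1/s_x)=\kappa\qquad\text{for all }x\in X.
    \end{equation}
    By Equation~(\ref{eq:foc}) and $1+u\le e^u$,
    \begin{equation}\label{eq:pointwise}
        R_x-\kappa=\frac{\sigma_x}{s_x}\big(1+s_xZ_x-s_x^2\big)\le\frac{\sigma_x}{s_x}\,e^{s_xZ_x-s_x^2}.
    \end{equation}
    The right-hand sides are positive, so their sum bounds $R^*-\kappa$. As $\E[e^{s_xZ_x-s_x^2}]=e^{-s_x^2/2}=\tilde\pi_x$, a second use of Equation~(\ref{eq:foc}) gives
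    \begin{equation}\label{eq:optimism}
        \E[R^*]\le\kappa+\sum_x\tilde\pi_x\frac{\sigma_x}{s_x}=\sum_x\tilde\pi_x\,(\mu_x+\sigma_xs_x)=\V(\tilde\pi).
    \end{equation}
    Moreover, $f$ and $-\V$ differ by a linear function, so Equations~(\ref{eq:bregman}) and~(\ref{eq:foc}) give
    \begin{equation*}
        D_\sigma(\pi,\tilde\pi)=\V(\tilde\pi)-\V(\pi)+\kappa\sum\nolimits_x(\pi_x-\tilde\pi_x)=\V(\tilde\pi)-\V(\pi).
    \end{equation*}
    If some $\sigma_x=0$, the equality holds by definition. For the inequality, replace every $\sigma_x$ by $\sigma_x+\varepsilon$, which changes both $\E[R^*]$ and $\max_p\V(p)$ by $O(\varepsilon)$, and let $\varepsilon\downarrow0$.
\end{proof}

\begin{thm}[\citealp{menet2026a}]
    Suppose $K_{x,x}\le1$ for all $x\in X$. For any history-dependent policies $\pi^1,\dots,\pi^T$,
    \begin{equation*}
        \E\sum_{t=1}^T\big(R^*-R_{x^t}\big)\le\sqrt{C_{\sigma_n}HT\gamma^T}+\E\sum_{t=1}^T D_{\sigma^t}(\pi^t,\tilde\pi^t).
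    \end{equation*}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Given $\Hist^t$, the arm $x^t$ is independent of $R$, so $\E[R_{x^t}\mid\Hist^t]=\langle\mu^t,\pi^t\rangle$. Subtracting this from Proposition~\ref{prop:round}, applied to the posterior, leaves
    \begin{equation*}
        \E[R^*-R_{x^t}\mid\Hist^t]\le\E\Big[\sigma^t_{x^t}\sqrt{-2\ln\pi^t_{x^t}}\;\Big|\;\Hist^t\Big]+D_{\sigma^t}(\pi^t,\tilde\pi^t).
    \end{equation*}
    Take expectations and sum over $t$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:gain} below,
    \begin{equation*}
        \E\sum_t\sigma^t_{x^t}\sqrt{-2\ln\pi^t_{x^t}}
        \le\Big(\E\sum_t2(\sigma^t_{x^t})^2\Big)^{1/2}\Big(\E\sum_t-\ln\pi^t_{x^t}\Big)^{1/2}
        \le\sqrt{C_{\sigma_n}\gamma^T}\,\sqrt{HT}.\qedhere
    \end{equation*}
\end{proof}

\begin{lem}[\citealp{srinivas2010}; heteroscedastic form in \citealp{menet2026a}]\label{lem:gain}
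    If $K_{x,x}\le1$ for all $x\in X$, then $\sum_{t=1}^T2(\sigma^t_{x^t})^2\le C_{\sigma_n}\gamma^T$ on every trajectory.
\end{lem}

\begin{proof}
    The numbers $u_t:=(\sigma^t_{x^t})^2\in[0,1]$ depend only on the list $L=(x^1,\dots,x^T)$, so we may treat $L$ as fixed in advance (Section~\ref{sec:posterior}). Given the earlier observations, $Y_t$ is Gaussian with variance $u_t+\sigma_n^2(x^t)$. Given $R$ as well, it is Gaussian with variance $\sigma_n^2(x^t)$. The chain rule for mutual information therefore yields
    \begin{equation*}
        \gamma^T\ge I(Y_L;R)=\frac12\sum_t\ln\Big(1+\frac{u_t}{\sigma_n^2(x^t)}\Big)\ge\frac12\ln(1+\sigma_n^{-2})\sum_tu_t=\frac{2}{C_{\sigma_n}}\sum_tu_t .
    \end{equation*}
    The second inequality uses $\sigma_n(x^t)\le\sigma_n$ and the concavity bound $\ln(1+au)\ge u\ln(1+a)$ for $a\ge0$ and $u\in[0,1]$.
\end{proof}

\end{document}
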